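\documentclass[pra,onecolumn,amsfonts]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand{\qed}{\hfill$\Box$\vskip 2ex}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\Ei}{\mathcal{E}}
\newcommand{\Gi}{\mathcal{G}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Di}{\mathcal{D}}
\newcommand{\Ni}{\mathcal{N}}
\newcommand{\Si}{\mathcal{S}}
\newcommand{\Wi}{\mathcal{W}}
\newcommand{\Ki}{\mathcal{K}}
\newcommand{\sg}{\mathrm{s}}
\newcommand{\tp}{\mathrm{t}}

\begin{document}

\title{Nearly Pure Average Quantum Consensus\\ from Identically Prepared Mixed Qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

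\begin{abstract}
Average quantum consensus cannot return a pure state for every input, and Ticozzi's purity-improving algorithms leave $m$ completely mixed qubits with purity at most $1/2$. We determine how far this can be improved. For inputs that commute with the averaged observable, we compute exactly the largest purity compatible with average preservation. We then construct a randomized protocol, with each map acting on a bounded number of qubits, that reaches single-measurement consensus in polynomial time with purity $1-O(1/m)$ from $m$ copies of any qubit state. This order is optimal. For even $m\geq 8$, two-qubit maps suffice to turn every product input of mean excitation $1/2$, including the completely mixed state, into a GHZ state with infidelity $O(m^{-1/2})$. If average preservation is dropped, a variant stabilizes the GHZ state to any accuracy from every input. No time bound is proved for these two-qubit dynamics. Conversely, average-preserving two-qubit maps that are covariant under the global phase flip cannot give asymptotically pure single-measurement consensus from product inputs of any fixed mean other than $0$, $1/2$ or $1$. The constructions use labelled qubits, all-to-all connectivity and tuned selection probabilities. They need no ancillas, initialization or schedule.
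\end{abstract}
\maketitle

\section{Introduction}

In average quantum consensus, a network is driven by local interactions to a permutation-invariant state while the expectation of a global observable is preserved \cite{MST}. The gossip algorithm of \cite{MST}, its continuous-time versions \cite{Shi} and the recent random-unitary generalizations \cite{Novotny} are unital, so they cannot increase purity. Feedback schemes can keep the state pure when it is conditioned on the measurement record \cite{TT}. Our concern is the unconditioned state.

Ticozzi \cite{Ticozzi} observed that no average-preserving dynamics has a pure output for every input, and proposed two non-unital pairwise algorithms that improve on gossip. One prepares mixtures of Dicke states. The other reaches single-measurement consensus, in which all local measurement outcomes agree. On $m$ completely mixed qubits their final purities are about $(\pi m)^{-1/2}$ and exactly $1/2$, respectively. The impossibility argument, however, only involves mixtures of inputs with different averages. For independent qubits the average is sharply concentrated, so a much higher purity is not excluded.

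Locality seems to be a more serious obstacle. A nearly pure state in single-measurement consensus, with mean excitation bounded away from $0$ and $1$, is close to a Greenberger-Horne-Zeilinger (GHZ) superposition. The phase of such a superposition is invisible to local interactions. Indeed, GHZ states of large networks cannot be exactly stabilized by quasi-local semigroups \cite{TV,MS}, and the dissipative preparations in \cite{TV} and in the closing remarks of \cite{Ticozzi} require an initialized network. Approximate stabilization without initialization is known for four qubits with three-body interactions \cite{KJTV}. For larger networks it is known with extra resources: common oscillators and extra levels \cite{RRS}, or clock ancillas or a third level on each node \cite{MS}.

We show that locality nevertheless costs almost nothing in purity. Theorem \ref{thm:ceiling} gives the exact purity ceiling for arbitrary average-preserving dynamics, on inputs that commute with the averaged observable. Theorem \ref{thm:local} constructs a randomized protocol of bounded locality that comes within $O(m^{-1/2})$ of this ceiling on all such inputs that are permutation invariant. On identically prepared qubits its impurity has the optimal order $1/m$.

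Theorem \ref{thm:pair} concerns pairwise interactions, the case treated in \cite{Ticozzi}. For even $m\geq8$ and product inputs of mean excitation $1/2$, it gives purity $1-O(m^{-1/2})$. Theorem \ref{thm:barrier} shows that evenness and the restriction on the mean are both necessary within a symmetry class that contains this protocol and the algorithms of \cite{MST,Ticozzi}.

As a by-product, Corollary \ref{cor:ghz} stabilizes an arbitrarily accurate GHZ state of any even number $m\geq 8$ of qubits, using only two-qubit maps on those qubits. Martin and Sarlette \cite[Remark 1]{MS} left open whether approximate stabilization can be done efficiently with the data qubits alone. The corollary shows that it can be done, but it addresses neither efficiency nor their chain geometry. All our constructions, unlike those of \cite{Ticozzi}, use labelled qubits, all-to-all connectivity and widely separated rates.

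Section \ref{sec:background} fixes the model. Section \ref{sec:results} contains the results, and Section \ref{sec:example} compares the algorithms on the completely mixed input. Two technical lemmas are proved in the appendices.

\section{Background}\label{sec:background}

\subsection{Consensus states and averages}

The network consists of $m$ qubits, with Pauli operators $X_i,Z_i$ and swaps $U_{ij}$. Up to a local change of basis and an affine rescaling, the observable to be averaged is the excitation number $N=\sum_i\ket1\bra1_i$. Let $\Pi_k$ project onto the basis strings of weight $k$. Given an input $\rho$, let $x$ be the outcome of measuring $N/m$, and write
\[
\pi_k=\Tr(\Pi_k\rho),\qquad p=\Ex\,x=\Tr(N\rho)/m .
\]
For a product input, $\Var\,x\leq p(1-p)/m$, with equality if the factors are identical.

A state is in {\em single-measurement consensus} (SMC) when it is supported on
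$\Gi=\spn\{\ket{0^m},\ket{1^m}\}$ \cite{MST}. Such a state is permutation invariant. We write $Q$ for the projector onto $\Gi^\perp$. A pure SMC state of mean $p$ is
\[
\ket{\phi_p}=\sqrt{1-p}\,\ket{0^m}+\sqrt p\,\ket{1^m},\qquad \Phi_p=\ket{\phi_p}\bra{\phi_p},
\]
and $\ket{\phi_{1/2}}$ is the GHZ state.

\subsection{Randomized protocols}

All maps are completely positive and trace preserving unless stated otherwise, and $\Ei^\dag$ denotes the dual of $\Ei$. A map {\em preserves the average} if $\Ei^\dag(N)=N$. It is {\em admissible} if, in addition, it fixes every state supported on $\Gi$.

\begin{defin}
A $q$-local protocol is a finite family of admissible maps, each acting on at most $q$ qubits, together with a fixed probability distribution from which one map is drawn independently at each step. Let $\bar\Ei$ be the mean map. The protocol converges if $(\bar\Ei^\dag)^t(Q)\to0$.
\end{defin}

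An admissible map has a Kraus representation in which one operator is the identity on $\Gi$ and the others vanish on $\Gi$. Trace preservation makes the first one commute with $Q$. Hence $\Ei^\dag(Q)\leq Q$, and $\Ei^\dag$ preserves the space $\mathfrak C=\{B:B=QBQ\}$. Moreover $\Ei^\dag(A)-A\in\mathfrak C$ for every $A$ supported on $\Gi$.

The space $\mathfrak C$ is spanned by operators between $0$ and $Q$. A protocol therefore converges exactly when $\bar\Ei^\dag$ has spectral radius less than one on $\mathfrak C$. In that case $\bar\Ei^t$ tends to an average-preserving map $\Lambda$ whose outputs are in SMC, and for $A$ supported on $\Gi$,
\begin{equation}\label{eq:limit}
\Lambda^\dag(A)=A+\sum_{t\geq0}(\bar\Ei^\dag)^t\big(\bar\Ei^\dag(A)-A\big).
\end{equation}
All purities below refer to $\Lambda(\rho)$, without conditioning on the selected maps or on any measurement outcome. We shall use the fact that $\Tr\,\omega^2\geq\bra\phi\omega\ket\phi^2$ for every state $\omega$ and unit vector $\phi$.

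\subsection{Existing dynamics}

On a pair of qubits, let
\[
\ket\sg=\frac{\ket{01}-\ket{10}}{\sqrt2},\qquad
\ket\tp=\frac{\ket{01}+\ket{10}}{\sqrt2},\qquad
\ket{\beta_\pm}=\frac{\ket{00}\pm\ket{11}}{\sqrt2}.
\]
The gossip map \cite{MST} swaps the pair with some probability. The Dicke-preparing map of \cite{Ticozzi} sends $\ket\sg$ to $\ket\tp$ and fixes the symmetric subspace. The SMC map of \cite{Ticozzi} fixes $\spn\{\ket{00},\ket{11}\}$ and replaces $\ket{01}$ and $\ket{10}$ by the equal mixture of $\ket{00}$ and $\ket{11}$. All three maps are admissible. They are also {\em phase-flip covariant}, meaning that they commute with conjugation by $Z^{\otimes m}$.

\section{New Results}\label{sec:results}

\subsection{Preliminary observations}

The definition of asymptotic average consensus in \cite{MST,Ticozzi} forces every limit point of the composite maps to preserve the average. The following bound thus applies to every consensus algorithm, whatever its locality, schedule or notion of consensus.

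\begin{thm}\label{thm:ceiling}
Let $\rho$ commute with $N$. The maximum of $\Tr\,\Lambda(\rho)^2$ over average-preserving maps $\Lambda$ is
\begin{equation}\label{eq:ceiling}
\mathcal P_*(\rho)=p^2+(1-p)^2+2\Big(\Ex\sqrt{x(1-x)}\Big)^2\;\leq\;1-2\,\Var\,x .
\end{equation}
It is attained by measuring $N$ and preparing $\ket{\phi_{k/m}}$ on outcome $k$.
\end{thm}

\proof
Write $\Lambda(\rho)=\sum_k\pi_k\omega_k$, with $\omega_k=\Lambda(\Pi_k\rho\Pi_k/\pi_k)$. On $\omega_k$, the two-outcome measurement $\{N/m,\,I-N/m\}$ has probabilities $k/m$ and $1-k/m$. Measurements do not decrease fidelity \cite{NC}, so
\[
\Tr(\omega_k\omega_l)=\|\sqrt{\omega_k}\sqrt{\omega_l}\|_2^2\leq\|\sqrt{\omega_k}\sqrt{\omega_l}\|_1^2\leq\langle\phi_{k/m}|\phi_{l/m}\rangle^2 .
\]
Hence $\Tr\,\Lambda(\rho)^2\leq\Tr(\sum_k\pi_k\Phi_{k/m})^2=\mathcal P_*(\rho)$, with equality for the stated map. The inequality in \eqref{eq:ceiling} follows from $(\Ex\sqrt{x(1-x)})^2\leq\Ex[x(1-x)]=p(1-p)-\Var\,x$.
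\qed

In particular, $m$ copies of $\mathrm{diag}(1-p,p)$ always end with impurity at least $2p(1-p)/m$.

\subsection{Optimal dynamics of bounded locality}

The optimal map of Theorem \ref{thm:ceiling} is global. To imitate it locally, we first sort the excitations, so that their number $k$ can be read at a domain wall. We then split the state into two branches and pull their weights apart. This process is controlled by a clock that performs a random walk, as in dissipative computation \cite{VWC}. Here, however, the clock must be stored in the data qubits, must start from an arbitrary input and must eventually erase itself. Each step must also preserve the average on all inputs. The next lemma, proved in Appendix \ref{app:move}, takes care of this last requirement.

\begin{lemma}[Local moves]\label{lem:move}
Let $\psi_\alpha$ be finitely many unit vectors on a set $\Ni$ of qubits. Suppose that each is a basis string, or a superposition with positive coefficients of two strings of consecutive weights. Call these strings triggers, and suppose that they are non-constant and that different $\alpha$ use different triggers. Let $\Xi_\alpha$ be unit vectors of $\Ni$ and an environment, such that
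\[
\bra{\Xi_\alpha}N\ket{\Xi_\alpha}=\bra{\psi_\alpha}N\ket{\psi_\alpha},\qquad
\bra{\Xi_\alpha}\Pi_l\ket{\Xi_{\alpha'}}=0\quad(\alpha\neq\alpha',\ \text{all } l),
\]
where $N$ and $\Pi_l$ refer to $\Ni$. Then there is an admissible map on $\Ni$ with a Stinespring isometry that sends each $\psi_\alpha$ to $\Xi_\alpha$. One of its Kraus operators is the projector onto the non-trigger strings (the map idles), and the others vanish on those strings (the map fires).
\end{lemma}

Assume that $m$ is large. Call qubits $1,2$ the {\em flag} and the others the {\em body}. Call the pairs $(3,4),(5,6),\ldots$ {\em cells}, and call a weight $k$ {\em central} if $7\leq k\leq m-7$.

A string is {\em tame} if its body has at most three adjacent pairs $01$, or equivalently if it does not contain $01010101$ as a subsequence. A tame body consists of four possibly empty runs of ones alternating with four possibly empty runs of zeros. There are thus at most $4m^6$ tame strings of each weight, which is a fraction $O(1/m)$ of the strings of any central weight.

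For central $k$, $0\leq j\leq m$ and a branch label $\alpha\in\{0,1\}$, set
\[
l_0=6,\qquad l_1=m-6,\qquad \mu_{k,j,\alpha}=k+\frac jm(l_\alpha-k),\qquad w_k=\frac{k-6}{m-12}.
\]
Then $(1-w_k)\mu_{k,j,0}+w_k\mu_{k,j,1}=k$ and $w_k=k/m+O(1/m)$.

To each label $(k,j,\alpha)$ with $0<j<m$, assign a different set of three cells, its {\em markers}. This is possible because there are fewer than $2m^2$ labels. We use three kinds of strings:
\begin{itemize}
\item The sorted strings $z_k=01\,1^{k-1}0^{m-k-1}$.
\item For $6\leq l\leq m-6$, the string $y(k,j,\alpha;l)$ of weight $l$. Its flag is $10$, the three markers of $(k,j,\alpha)$ read $01$, and the rest of the body holds $l-4$ ones followed by zeros. No other cell reads $01$, so the string determines its label.
\item The strings $r(i,\alpha)=\alpha^{m-i}\bar\alpha^{\,i}$, where $\bar\alpha=1-\alpha$.
\end{itemize}
All these strings are tame. For $0<j<m$, write $\mu_{k,j,\alpha}=l+\theta$ with $l$ an integer and $0\leq\theta<1$, and define
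\[
\psi_{k,j,\alpha}=\sqrt{1-\theta}\,\ket{y(k,j,\alpha;l)}+\sqrt\theta\,\ket{y(k,j,\alpha;l+1)}.
\]
At the endpoints let $\psi_{k,0,\alpha}=\ket{z_k}$ and $\psi_{k,m,\alpha}=\ket{r(6,\alpha)}$. In every case the expectation of $N$ in $\psi_{k,j,\alpha}$ is $\mu_{k,j,\alpha}$. For $j\geq1$ put
\[
\Psi_{k,j}=\sqrt{1-w_k}\,\psi_{k,j,0}+\sqrt{w_k}\,\psi_{k,j,1}.
\]

The following maps are all obtained from Lemma \ref{lem:move}. Environment vectors $e$ with different subscripts are orthonormal.
\begin{enumerate}
\item {\em Alarm}, one map for each set of eight body qubits. If these read $01010101$ and the flag is not $01$, the ten bits are rearranged so that the flag is $01$. Each trigger has its own environment vector.
\item {\em Sort}, one map for each pair of body qubits. If the flag is $01$ and the pair reads $01$, the pair becomes $10$.
\item {\em Launch}, one map for each central $k$. It sends $\ket{z_k}$ to $\Psi_{k,1}$.
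\item {\em Growth}, one map for each central $k$ and each $0<j<m$. For both $\alpha$,
\[
\psi_{k,j,\alpha}\mapsto(\psi_{k,j+1,\alpha}\otimes e_++\psi_{k,j-1,\alpha}\otimes e_-)/\sqrt2 .
\]
When $j=1$, the vector $e_-$ is replaced by $e_{-,\alpha}$.
\item {\em Release}, one map for each $1\leq i\leq m-3$, acting on qubits $1,2,m-i,m-i+1$. For both $\alpha$,
\[
\ket{r(i,\alpha)}\mapsto(\ket{r(i+1,\alpha)}\otimes e_++\ket{r(i-1,\alpha)}\otimes e_-)/\sqrt2 .
\]
\end{enumerate}

The neighborhoods of the launch and growth maps remain to be specified. That of a launch map consists of the flag, qubits $k+1$ and $k+2$, and all positions where the strings involved differ. That of a growth map consists of the flag, all markers involved, and all positions where two strings involved with the same $\alpha$ differ. Within one branch, the strings involved have weights that differ by $O(1)$, and each string of weight $l$ is within Hamming distance $O(1)$ of $1^l0^{m-l}$. These neighborhoods therefore have bounded size.

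Outside the neighborhood, each branch is a fixed basis string, and for a launch map the two branches share that string. We apply Lemma \ref{lem:move} to the factors inside the neighborhood. The means agree because $\Psi_{k,1}$ has mean $k$ and $\mu_{k,j,\alpha}$ is affine in $j$. The orthogonality condition holds because the images of the two branches differ in their markers, in their flags or in their environment vectors.

We complete the protocol with the SMC maps of \cite{Ticozzi} on the pairs $(i,i+1)$. They are selected with total probability $m^{-19}$. The launch, growth and release maps have total probability $m^{-13}$, and the alarm and sort maps have the rest. Selection is uniform within each of these three groups.

\begin{thm}\label{thm:local}
There are absolute constants $q$ and $C$ such that, for every $m$, there is a convergent $q$-local protocol with the following property. For every permutation-invariant input with $0<p<1$,
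\begin{equation}\label{eq:main}
1-\bra{\phi_p}\Lambda(\rho)\ket{\phi_p}\leq\frac{4\,\Var\,x}{p(1-p)}+\frac Cm .
\end{equation}
In particular, $\Lambda(\tau^{\otimes m})$ has purity $1-O(1/m)$, uniformly over qubit states $\tau$. If $\rho$ is permutation invariant and commutes with $N$, the purity is $\mathcal P_*(\rho)-O(m^{-1/2})$. For every input, the state is within $O(1/m)$ of its limit in trace norm after polynomially many steps.
\end{thm}

\proof
For bounded $m$, use the SMC maps alone and enlarge $C$. For large $m$, use the protocol above.

{\em Convergence.} By the Kadison-Schwarz inequality, every admissible map satisfies $\Ei^\dag(N^2)\geq N^2$. For the SMC map on $(i,i+1)$, the difference $\Ei^\dag(N^2)-N^2$ is the projector onto the strings in which these two bits differ. The sum of these projectors is at least $Q$, so $\bar\Ei^\dag(N^2)\geq N^2+m^{-20}Q$. Since $N^2\leq m^2I$ and $(\bar\Ei^\dag)^t(Q)$ is non-increasing, we obtain
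\[
(\bar\Ei^\dag)^t(Q)\leq (m^{22}/t)\,I .
\]
The protocol thus converges. After $m^{24}$ steps the state is within $O(1/m)$ of a state on $\Gi$, and hence within $O(1/m)$ of its limit.

{\em Sorting.} Call a string {\em good} if it has central weight and is not tame. Let $g_k$ be the probability that measuring $\rho$ in the standard basis gives a good string of weight $k$. With probability $1-O(1/m)$, only alarm and sort maps are selected in the first $m^{12}$ steps, and no SMC map is selected in the next $m^{18}$ steps. We condition on this event.

Under the alarm and sort maps, the diagonal of the state evolves as a Markov chain. Call a string {\em quiet} if it triggers none of these maps. The quiet strings with flag $01$ are exactly the $z_k$. Any string becomes quiet after at most $m^2$ firings, and a good string of weight $k$ becomes $z_k$.

There are at most $m^8$ alarm and sort maps, so the expected time to become quiet is at most $m^{10}$. After $m^{12}$ steps the non-quiet probability is at most $m^{-2}$. The state is then within $O(1/m)$ in trace norm of its compression $\rho'$ to the quiet strings. Moreover $\bra{z_k}\rho'\ket{z_k}\geq g_k$, up to a total error of $m^{-2}$.

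{\em Growth and release.} Suppose that the network is in $\ket{z_k}$, with $k$ central. Only the $k$-th launch map can fire, and it produces $\Psi_{k,1}$. On $\Psi_{k,j}$ with $j<m$, tameness, the flag and the markers make every map idle except the growth map $(k,j)$. That map produces $\Psi_{k,j+1}$ or $\Psi_{k,j-1}$ with equal probabilities, with $\ket{z_k}$ in place of $\Psi_{k,0}$. So $j$ performs a reflecting simple random walk, which reaches $m$ after $m^2$ moves on average.

From then on the state is
\[
\sqrt{1-w_k}\,\ket{r(i,0)}+\sqrt{w_k}\,\ket{r(i,1)},
\]
and only the $i$-th release map can fire. The index $i$ performs a simple random walk from $6$, stopped at $0$ or $m-2$. It stops at $0$, in the state $\ket{\phi_{w_k}}$, with probability $1-6/(m-2)$. Each move takes $O(m^{15})$ steps on average. Therefore $\ket{\phi_{w_k}}$ is reached within $m^{18}$ steps with probability $1-O(1/m)$.

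Now start from $\rho'$ and expand the evolution in Kraus histories. Idling applies a diagonal projector, and $z_k$ is the only quiet string that triggers the $k$-th launch map. The histories whose first firing is this launch thus contribute $\bra{z_k}\rho'\ket{z_k}$ times what they would contribute from $\ket{z_k}$. All other histories contribute positive operators. Applying $\Lambda$ to the resulting state, we obtain
\begin{equation}\label{eq:decomp}
\Lambda(\rho)=\sum_kg_k\Phi_{w_k}+\omega+\Delta,\qquad\omega\geq0,\qquad\|\Delta\|_1=O(1/m),
\end{equation}
with $\omega$ supported on $\Gi$.

{\em Fidelity.} The trace distance between $\Phi_a$ and $\Phi_b$ is $d(a,b)=|\sqrt{a(1-b)}-\sqrt{b(1-a)}|$, and its square is their infidelity. It satisfies
\begin{equation}\label{eq:d}
d(a,b)^2\leq\frac{(a-b)^2}{a(1-b)+b(1-a)}\leq\min\Big\{|a-b|,\ \frac{(a-b)^2}{a(1-a)}\Big\}.
\end{equation}
In particular, $d(p,w_k)^2\leq2d(p,k/m)^2+O(1/m)$.

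Call a string {\em bad} if it is not good. Since $\Lambda$ preserves the trace and the average, \eqref{eq:decomp} shows that the diagonal entries of $\omega$ are $\Ex[1-x;\mathrm{bad}]$ and $\Ex[x;\mathrm{bad}]$, up to $O(1/m)$. By positivity, the contribution of $\omega$ to the infidelity is at most
\[
2\,\Ex\big[p(1-x)+(1-p)x;\ \mathrm{bad}\big]+O(1/m).
\]
By permutation invariance, tame strings of central weight have probability $O(1/m)$. If $x\leq6/m$, the quantity in the expectation is at most $d(p,0)^2+x\leq2d(p,x)^2+O(1/m)$. The case $x\geq1-6/m$ is symmetric. The total infidelity is therefore at most $4\,\Ex\,d(p,x)^2+O(1/m)$, and \eqref{eq:d} gives \eqref{eq:main}.

For $\tau^{\otimes m}$, the right-hand side of \eqref{eq:main} is $(4+C)/m$, and the cases $p=0,1$ are trivial. If $\rho$ commutes with $N$, apply \eqref{eq:main} to each state $\Pi_k\rho\Pi_k/\pi_k$. This shows that $\Lambda(\rho)$ is within $O(m^{-1/2})$ of the optimal output $\sum_k\pi_k\Phi_{k/m}$ in trace norm.
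\qed

\subsection{Pairwise dynamics for balanced inputs}

A two-qubit map has no room for flags or markers, so a different mechanism is needed. We use a parity $R$ that commutes with the operators of the dominant dynamics, a strong symmetry in the sense of \cite{BP}. A conserved parity also fixes the GHZ phase in \cite{TV}, where it is set by initialization. Here the dynamics sets it. The sector of the wrong parity contains a trap, the balanced Dicke state, and the other sector contains none. A very slow parity flip then has time to act only on trapped states.

Let $m\geq8$ be even. Label the qubits $a,b,1,\ldots,m-2$, and call the numbered ones the {\em bulk}. Let $\ket D$ be the uniform superposition of the strings of weight $m/2$, and set
\[
M=N-\frac m2,\qquad R=X^{\otimes m}U_{ab},\qquad R_\pm=\frac{I\pm R}2 .
\]
Then $RMR=-M$ and $R\ket D=\ket D$. The vectors $\ket{\gamma_\pm}=(\ket{0^m}\pm\ket{1^m})/\sqrt2$ have $R=\pm1$. The swap is included in $R$ so that the Dicke-preparing map on the pair $ab$ conserves $R$.

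With $\sigma^+=\ket1\bra0$ and $\sigma^-=\ket0\bra1$, put $A^\pm_{ij}=\sigma_i^\pm-\sigma_j^\pm$. On the pair $ij$,
\begin{equation}\label{eq:A}
A^+=\sqrt2\,\big(\ket{11}\bra\sg-\ket\sg\bra{00}\big),\qquad A^-=(A^+)^\dag .
\end{equation}
For distinct bulk qubits $i,j$, define
\begin{align*}
H^{(1)}_{ij}&=\mathrm i\,(A^+_{ab}A^-_{ij}-A^-_{ab}A^+_{ij}),\\
H^{(2)}_{ij}&=U_{ai}+U_{bi}-U_{aj}-U_{bj}\\
&=\tfrac12(Z_a+Z_b)(Z_i-Z_j)+(\sigma_a^++\sigma_b^+)A^-_{ij}+(\sigma_a^-+\sigma_b^-)A^+_{ij},\\
H^{(3)}_{ij}&=M(Z_i-Z_j).
\end{align*}
These operators are sums of two-qubit terms, and they commute with $M$ and $R$. The first two annihilate all symmetric vectors, and the third annihilates $\Gi$ and $\ket D$. Let
\[
H=H^{(1)}_{12}+H^{(2)}_{34}+H^{(3)}_{56}.
\]
Each summand changes sign under the swap of its own indices and is unchanged by the other two swaps. Hence:
\begin{quote}
$(*)$ A subspace that is invariant under the bulk swaps, and under $H+B$ for some $B$ commuting with those swaps, is invariant under every $H^{(h)}_{ij}$.
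\end{quote}

Let $P_{ij}=(I-U_{ij})/2$ for bulk pairs. On the pair $ab$, define
\[
J_0=\ket\tp\bra\sg,\qquad J_1=\ket{\beta_+}\bra\sg,\qquad J_2=\ket{\beta_-}\bra\tp,\qquad P_\sg=\ket\sg\bra\sg,\qquad P_\tp=\ket\tp\bra\tp .
\]
The operators $P_{ij}$ and $J_0$ commute with $M$ and $R$. The operator $J_1$ commutes with $R$, and $J_2$ anticommutes with it. With $\Di[J](\rho)=J\rho J^\dag-\frac12\{J^\dag J,\rho\}$, consider the generator
\begin{equation}\label{eq:L}
\Li_{\kappa,\delta}=-\mathrm i[H,\cdot\,]+\sum_{i<j}\Di[P_{ij}]+\Di[J_0]+\kappa\,\Di[J_1]+\delta\,\Di[J_2].
\end{equation}
For any function $f$,
\begin{equation}\label{eq:walk}
\Li_{\kappa,\delta}^\dag(f(M))=\tfrac12(\kappa P_\sg+\delta P_\tp)\big[f(M+1)+f(M-1)-2f(M)\big].
\end{equation}
In particular, the average is preserved. The next two lemmas identify the traps.

\begin{lemma}\label{lem:dark}
If a subspace $\Si$ is invariant under $H$ and the bulk swaps, and $P_\sg\Si=0$, then $\Si\subseteq\Gi\oplus\spn\{\ket D\}$.
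\end{lemma}

\proof
By $(*)$, $\Si$ is invariant under all $H^{(h)}_{ij}$. Write $\psi\in\Si$ as $\ket{00}u+\ket\tp v+\ket{11}w$, with bulk vectors $u,v,w$. The condition $P_\sg H^{(1)}_{ij}\psi=0$ reads $A^-_{ij}u+A^+_{ij}w=0$. By \eqref{eq:A}, this means
\begin{equation}\label{eq:sym}
\bra\sg_{ij}u=0,\qquad\bra\sg_{ij}w=0,\qquad\bra{11}_{ij}u=\bra{00}_{ij}w .
\end{equation}
So $u$ and $w$ are symmetric, and the amplitude of $u$ at weight $k$ equals that of $w$ at weight $k-2$. Hence $\psi=\psi_0+\ket\tp v'$ for some fully symmetric $\psi_0$. It follows that
\[
H^{(2)}_{ij}\psi=\sqrt2\,\big(\ket{00}A^+_{ij}v'+\ket{11}A^-_{ij}v'\big)\in\Si .
\]
The first two conditions of \eqref{eq:sym}, applied to this vector, give $\bra{00}_{ij}v'=\bra{11}_{ij}v'=0$ for all $i,j$. Every bulk string has two equal bits, so $v'=0$. Thus all vectors of $\Si$ are symmetric.

Finally, $H^{(3)}_{ij}\psi$ lies in $\Si$ and is odd under $U_{ij}$, so it vanishes. The symmetric vector $M\psi$ then has no component in which bits $i$ and $j$ differ. Therefore $M\psi\in\Gi$, which proves the claim.
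\qed

\begin{lemma}\label{lem:traps}
Let $\kappa,\delta>0$, and define the projectors
\[
Q_1=\Pi_{m/2}R_+-\ket D\bra D,\qquad Q_2=R_--\ket{\gamma_-}\bra{\gamma_-}.
\]
Then $e^{t\Li_{\kappa,\delta}^\dag}(Q)$, $e^{t\Li_{0,0}^\dag}(Q_1)$ and $e^{t\Li_{\kappa,0}^\dag}(Q_2)$ are non-increasing and tend to zero exponentially.
\end{lemma}

\proof
By Lemma \ref{lem:absorb} in Appendix \ref{app:absorb}, it suffices to exclude a stationary state supported in the range of the relevant projector. Let $\Si$ be the support of such a state. By the same lemma, $\Si$ is invariant under the jump operators and the effective Hamiltonian. It is therefore invariant under the bulk swaps and, by $(*)$, under all $H^{(h)}_{ij}$.

For $\Li_{\kappa,\delta}$, equation \eqref{eq:walk} with $f(M)=M^2$ gives $P_\sg\Si=P_\tp\Si=0$. Since $\Si\perp\Gi$ and $P_\tp\ket D\neq0$, Lemma \ref{lem:dark} gives $\Si=0$. For $\Li_{\kappa,0}$ we likewise have $P_\sg\Si=0$. Lemma \ref{lem:dark} again gives $\Si=0$, because $Q_2$ annihilates $\Gi$ and $\ket D$.

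For $\Li_{0,0}$, let $\Wi$ be the range of $\Pi_{m/2}R_+$ and let $\Wi'=\Wi\ominus\Si$. Then $\Wi'$ contains $\ket D$ and is invariant under $J_0^\dag$, the $P_{ij}$ and the $H^{(h)}_{ij}$. Put $\mathcal V=\{v:\ket\sg v\in\Wi'\}$. Applying $J_0^\dag$ to $\ket D$ shows that $\mathcal V$ contains the sum of all balanced bulk strings. Moreover, by \eqref{eq:A},
\[
J_0^\dag H^{(2)}_{ij}H^{(1)}_{ij}\ket\sg v=2\mathrm i\,\ket\sg\,(A^+_{ij}A^-_{ij}+A^-_{ij}A^+_{ij})v=2\mathrm i\,\ket\sg\,(I+Z_iZ_j+4P_{ij})v .
\]
So $\mathcal V$ is invariant under every $Z_iZ_j$, and hence under their joint spectral projectors. It therefore contains $\ket y+\ket{\bar y}$ for every balanced bulk string $y$, where $\bar y$ is the bitwise complement. The vectors $\ket\sg(\ket y+\ket{\bar y})$ span $P_\sg\Wi$. Thus $P_\sg\Wi\subseteq\Wi'$, which gives $P_\sg\Si=0$. Lemma \ref{lem:dark} now yields $\Si=0$.
\qed

\begin{thm}\label{thm:pair}
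For every even $m\geq8$ and every $\varepsilon>0$, there is a convergent $2$-local protocol, made of phase-flip covariant maps, such that for every input
\[
1-\bra{\phi_{1/2}}\Lambda(\rho)\ket{\phi_{1/2}}\leq\Ex\,|2x-1|+\varepsilon .
\]
For every product input with $p=1/2$, the right-hand side is at most $m^{-1/2}+\varepsilon$.
\end{thm}

\proof
We prove the bound with target $\ket{\gamma_-}$. Conjugating all maps by $Z_a$ then changes the target to $\ket{\phi_{1/2}}$ and leaves the distribution of $x$ unchanged.

{\em Continuous time.} Let $\Li=\Li_{\kappa,\delta}$ and $\langle B\rangle_t=\Tr(Be^{t\Li}\rho)$. Equation \eqref{eq:walk} with $f(M)=M^2$ gives
\begin{equation}\label{eq:budget}
\int_0^\infty\langle\kappa P_\sg+\delta P_\tp\rangle_t\,dt\leq m^2/4 .
\end{equation}
By Lemma \ref{lem:traps}, the operators
\[
W_1=\int_0^\infty e^{t\Li_{0,0}^\dag}(Q_1)\,dt,\qquad W_2=\int_0^\infty e^{t\Li_{\kappa,0}^\dag}(Q_2)\,dt
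\]
exist and satisfy $W_h=Q_hW_hQ_h\geq0$, $\Li_{0,0}^\dag(W_1)=-Q_1$ and $\Li_{\kappa,0}^\dag(W_2)=-Q_2$. Note that $W_1$ depends on neither rate, and $W_2$ does not depend on $\delta$.

If $P=J^\dag J$ is a projector, then $J^\dag W_hJ\leq\|W_h\|P$. Expanding $(\|W_h\|P+W_h)^2\geq0$ gives $-\{P,W_h\}\leq\|W_h\|(P+Q_h)$. Hence
\[
\Di[J]^\dag(W_h)\leq\|W_h\|\big(\tfrac32P+\tfrac12Q_h\big).
\]
Suppose that $(\kappa+\delta)\|W_1\|\leq1$ and $\delta\|W_2\|\leq1$. Then, for $h=1,2$,
\[
\Li^\dag(W_h)\leq-\tfrac12Q_h+\tfrac32\|W_h\|(\kappa P_\sg+\delta P_\tp).
\]
Integrating and using \eqref{eq:budget}, we find
\begin{equation}\label{eq:occupation}
\int_0^\infty\langle Q_h\rangle_t\,dt\leq\big(2+\tfrac34m^2\big)\|W_h\|\leq m^2\|W_h\| .
\end{equation}

Consider the Lyapunov operator $Y=(2/m)|M|R_+$, which satisfies $0\leq Y\leq R_+$. On $\Gi$ it is the projector onto $\ket{\gamma_+}$, so $\langle Y\rangle_\infty$ is the final infidelity. The commutation relations and \eqref{eq:walk} give
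\[
\Li_{0,0}^\dag(Y)=0,\qquad
\Di[J_1]^\dag(Y)=\tfrac2mP_\sg\Pi_{m/2}R_+\leq\tfrac2mQ_1 .
\]
Since $P_\tp$ commutes with $Y$, we also have
\[
\Di[J_2]^\dag(Y)\leq J_2^\dag R_+J_2=P_\tp R_-\leq Q_2 .
\]
By \eqref{eq:occupation},
\[
\langle Y\rangle_\infty\leq\Tr(Y\rho)+2\kappa m\|W_1\|+\delta m^2\|W_2\| .
\]
Choose first $\kappa$ and then $\delta$ small enough that the conditions above hold and the last two terms sum to at most $\varepsilon/2$.

{\em Discrete time.} Write $\Li=\sum_{j=1}^n\Li_j$, where each $\Li_j$ comes from one dissipator in \eqref{eq:L} or from one two-qubit term of $H$. The terms of $H$ are multiples of swaps, of products $ZZ$, and of $\mathrm i(\sigma^+\sigma^--\sigma^-\sigma^+)$. Each commutes with $N$ and is a scalar on $\Gi$. All jump operators vanish on $\Gi$ and commute or anticommute with $Z^{\otimes m}$. By this and \eqref{eq:walk}, every map $e^{\eta\Li_j}$ is admissible and phase-flip covariant.

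Select these maps uniformly, and put $T_\eta=(n/\eta)(\bar\Ei^\dag-\mathrm{id})$. Then $T_\eta\to\Li^\dag$ as $\eta\to0$. By Lemma \ref{lem:traps}, the eigenvalues $\lambda$ of $\Li^\dag$ on $\mathfrak C$ have negative real part. Those of $\bar\Ei^\dag$ on $\mathfrak C$ are $1+(\eta/n)(\lambda+o(1))$, so the protocol converges for small $\eta$. For $A$ supported on $\Gi$, equation \eqref{eq:limit} gives
\[
\Lambda^\dag(A)=A-(T_\eta|_{\mathfrak C})^{-1}T_\eta(A)\ \longrightarrow\ A-(\Li^\dag|_{\mathfrak C})^{-1}\Li^\dag(A)=\lim_{t\to\infty}e^{t\Li^\dag}(A).
\]
Thus, for small $\eta$ and all inputs,
\begin{equation}\label{eq:refined}
1-\bra{\gamma_-}\Lambda(\rho)\ket{\gamma_-}\leq\Tr(Y\rho)+\varepsilon\leq\Ex\,|2x-1|+\varepsilon .
\end{equation}
For a product input with $p=1/2$, we have $\Ex|2x-1|\leq2\sqrt{\Var\,x}\leq m^{-1/2}$.
\qed

If the average need not be preserved, the restriction on the input can be removed.

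\begin{cor}\label{cor:ghz}
For every even $m\geq8$ and every $\varepsilon'>0$, there is a fixed probability distribution on finitely many one- and two-qubit maps whose mean map has a unique, globally attractive fixed state, with GHZ fidelity at least $1-\varepsilon'$. These maps do not all preserve the average.
\end{cor}

\proof
Take the protocol satisfying \eqref{eq:refined} with $\varepsilon=\varepsilon'/m$. Let $\mathcal X(\rho)=X_1\rho X_1$, and let $\mathcal F$ reset a uniformly chosen qubit to $\ket0$. For small $\zeta>0$, consider
\[
(1-\zeta-\zeta^2)\bar\Ei+\zeta\mathcal X+\zeta^2\mathcal F .
\]
With positive probability, $m$ consecutive steps reset all the qubits. The $m$-th power of this map is therefore a strict contraction on states, and there is a unique attractive fixed state $\rho_\zeta$.

Applying $\Lambda$ to the fixed-point equation and using $\Lambda\bar\Ei=\Lambda$, we get $\Lambda\mathcal X(\rho_\zeta)=\Lambda(\rho_\zeta)+O(\zeta)$. Any limit point $\rho_0$ as $\zeta\to0$ is fixed by $\bar\Ei$. It is therefore supported on $\Gi$ and satisfies $\Lambda\mathcal X(\rho_0)=\rho_0$.

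Let $f=\Tr(R_+\rho_0)$ be its infidelity with $\ket{\gamma_-}$. The operator $X_1$ commutes with $R$, and $|M|=m/2-1$ on the support of $\mathcal X(\rho_0)$. So \eqref{eq:refined} gives
\[
f\leq(1-2/m)f+\varepsilon,
\]
that is, $f\leq\varepsilon'/2$. It remains to take $\zeta$ small and to conjugate by $Z_a$.
\qed

\subsection{A barrier for pairwise dynamics}

For phase-flip covariant pairwise maps, the restrictions in Theorem \ref{thm:pair} to even networks and balanced inputs cannot be removed, even with an arbitrary schedule. The reason is that the environment can count the changes of $N$, and this count carries information about the final outcome.

\begin{thm}\label{thm:barrier}
Let $\Lambda$ be a limit of mixtures of finite compositions of two-qubit maps, each average preserving and phase-flip covariant. Suppose that $\Lambda(\rho)$ is in SMC, and put $a_1=\Ex\sinh(x)/\sinh1$ and $a_0=\Ex\sinh(1-x)/\sinh1$. Then
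\begin{equation}\label{eq:barrier}
|\bra{0^m}\Lambda(\rho)\ket{1^m}|\leq\sqrt{a_0a_1}+\sqrt{(1-p-a_0)(p-a_1)} .
\end{equation}
For product inputs of fixed mean $p\notin\{0,\frac12,1\}$, the purity is therefore at most $1-c_p+o(1)$ as $m\to\infty$, where $c_p>0$ depends only on $p$. If $m$ is odd and $\rho$ commutes with $N$, the purity is exactly $p^2+(1-p)^2$.
\end{thm}

\proof
Consider one map $\Ei$, and let $\nu$ be the excitation number of its pair. Average preservation forces $\ket{00}$ and $\ket{11}$ to be eigenvectors of every Kraus operator. By covariance, we may replace each Kraus operator by its even and odd parts under $Z\otimes Z$. This splits $\Ei$ into completely positive parts $\Ei_{\rm even}+\Ei_{\rm odd}$.

The even Kraus operators commute with $\nu$. The odd ones have the form $\ket{00}\bra u+\ket{11}\bra v$, with $u,v\in\spn\{\ket{01},\ket{10}\}$. Average preservation then reads $\sum\ket u\bra u=\sum\ket v\bra v=:B$. For the trace non-increasing map $\Ei'=\Ei_{\rm even}+\Ei_{\rm odd}/\cosh(1/m)$, it follows that
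\[
\Ei'^\dag(e^{\pm\nu/m})=e^{\pm\nu/m}(I-2B)+\frac{1+e^{\pm2/m}}{\cosh(1/m)}\,B=e^{\pm\nu/m}.
\]
So $\Ei'$ preserves the expectations of $\sinh(N/m)$ and $\sinh(I-N/m)$.

Replace every map by its primed version, and pass to a convergent subsequence. We obtain an operator $\omega$ with $0\leq\omega\leq\Lambda(\rho)$, in which these two expectations are the same as in $\rho$. It is supported on $\Gi$, so its diagonal is $(a_0,a_1)$. The diagonal of $\Lambda(\rho)-\omega$ is $(1-p-a_0,\,p-a_1)$. Positivity of these two $2\times2$ matrices gives \eqref{eq:barrier}.

For product inputs, $a_1\to\sinh(p)/\sinh1$ and $a_0\to\sinh(1-p)/\sinh1$. By the Cauchy-Schwarz inequality, the limit of the right-hand side of \eqref{eq:barrier} is strictly less than $\sqrt{p(1-p)}$ unless $\sinh(p)/p=\sinh(1-p)/(1-p)$. This equality forces $p=1/2$. Since the purity is
\[
p^2+(1-p)^2+2|\bra{0^m}\Lambda(\rho)\ket{1^m}|^2,
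\]
the second claim follows. Finally, if $\rho$ commutes with $N$, then $\Lambda(\rho)$ commutes with $Z^{\otimes m}$. For odd $m$, this makes the off-diagonal entry vanish.
\qed

\section{A Toy Example}\label{sec:example}

For two completely mixed qubits, the SMC map of \cite{Ticozzi} gives purity $1/2$. Sending $\ket{01}$ and $\ket{10}$ to $\ket{\beta_+}$ instead gives $5/8$, which is the ceiling \eqref{eq:ceiling}. For $m$ completely mixed qubits the comparison is as follows.
\begin{center}
\begin{tabular}{l|l}
Dynamics & Final purity\\ \hline
Gossip \cite{MST} & $2^{-m}$\\
Dicke-preparing maps \cite{Ticozzi} & $\binom{2m}{m}4^{-m}\sim(\pi m)^{-1/2}$\\
SMC maps \cite{Ticozzi} & $1/2$\\
Theorem \ref{thm:pair} (pairwise, even $m\geq8$) & at least $1-2m^{-1/2}-2\varepsilon$\\
Theorem \ref{thm:local} (bounded locality) & $1-O(1/m)$\\
Any average-preserving dynamics & at most $1-1/(2m)$
\end{tabular}
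\end{center}
The value $1/2$ is the smallest purity that an SMC state can have. The gain over it comes entirely from coherence between $\ket{0^m}$ and $\ket{1^m}$, which the new protocols create from an input that has none.

\section{Conclusions}

For identically prepared qubits, the impossibility of pure average consensus amounts to a worst-case impurity of order $1/m$, and randomized dynamics of bounded locality attain this order. On even networks with $m\geq8$, pairwise maps already give asymptotically pure outputs from balanced product inputs.

These are existence results. The polynomial in Theorem \ref{thm:local} has not been optimized, and we have no time bound for Theorem \ref{thm:pair} or Corollary \ref{cor:ghz}. We do not know whether pairwise protocols can reach the order $1/m$, or whether they can purify biased inputs once phase-flip covariance is dropped. The case of nearest-neighbor interactions on a chain also remains open.

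\appendix
\section{Proof of the Local Move Lemma}\label{app:move}

The construction is a coherent version of a martingale coupling \cite{Strassen}. If $\psi_\alpha$ is a single string, set $V\psi_\alpha=\Xi_\alpha$. Otherwise, write $\psi_\alpha=\sqrt{1-\theta}\,\ket{y_0}+\sqrt\theta\,\ket{y_1}$, with weights $k,k+1$ and $0<\theta<1$. The distribution $P(l)=\|\Pi_l\Xi_\alpha\|^2$ has mean $k+\theta$. We claim that
\[
P=(1-\theta)P_0+\theta P_1
\]
for some distributions $P_0,P_1$ with means $k$ and $k+1$.

Let $P'$ be the normalized uppermost part of $P$ of mass $\theta$. Its mean is at least $k+1$. This is clear if $P'$ is supported above $k$. Otherwise the remaining mass lies at or below $k$, and the bound follows from the value of the total mean. Some convex combination $P_1$ of $P$ and $P'$ therefore has mean $k+1$. It satisfies $\theta P_1\leq P$, and $P_0=(P-\theta P_1)/(1-\theta)$ proves the claim.

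For each $l$ with $P(l)>0$, consider the plane spanned by $\Pi_l\Xi_\alpha$ and a weight-$l$ string tensored with a fresh environment vector. By a rotation in this plane, choose orthonormal vectors $\xi_{l,0},\xi_{l,1}$ such that
\[
\sqrt{(1-\theta)P_0(l)}\,\xi_{l,0}+\sqrt{\theta P_1(l)}\,\xi_{l,1}=\Pi_l\Xi_\alpha .
\]
Set $V\ket{y_i}=\sum_l\sqrt{P_i(l)}\,\xi_{l,i}$, so that $V\psi_\alpha=\Xi_\alpha$. For non-trigger strings set $V\ket y=\ket y\otimes e_0$, with one further fresh vector $e_0$.

For every $l$, the weight-$l$ components of the images of different strings are orthogonal. The image of each string is a unit vector whose mean weight is the weight of that string. Hence $V^\dag V=I$ and $V^\dag NV=N$. The two constant strings are not triggers, so the resulting map fixes every state on $\Gi$.
\qed

\section{Absorption Lemma}\label{app:absorb}

The following facts are standard \cite{BN,TV09}. We include the short proof.

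\begin{lemma}\label{lem:absorb}
Let $\Li=-\mathrm i[H,\cdot\,]+\sum_j\Di[L_j]$ be a generator in finite dimension.
\begin{enumerate}
\item The support of a stationary state is invariant under every $L_j$ and under $H_{\rm eff}=H-\frac{\mathrm i}2\sum_jL_j^\dag L_j$.
\item Let the projector onto $\Wi$ commute with $H$ and all $L_j$, and let these operators annihilate $\Ki\subseteq\Wi$. Let $Q'$ project onto $\Wi\ominus\Ki$. If no stationary state is supported on $\Wi\ominus\Ki$, then $e^{t\Li^\dag}(Q')$ is non-increasing and tends to zero exponentially.
\end{enumerate}
\end{lemma}

\proof
Let $\Li(\rho)=0$ and $\varphi\in\ker\rho$. From $\bra\varphi\Li(\rho)\ket\varphi=0$ we get $\rho L_j^\dag\varphi=0$ for all $j$. Then $\Li(\rho)\varphi=0$ gives $\rho H_{\rm eff}^\dag\varphi=0$. This proves the first statement.

For the second, restrict to $\Wi$ and let $P'$ project onto $\Ki$. We have $\Li^\dag(Q')=-\sum_jL_j^\dag P'L_j\leq0$, so $e^{t\Li^\dag}(Q')$ decreases to a limit. Suppose that this limit is nonzero. Time averaging then produces a stationary state $\rho$ with $\Tr(Q'\rho)>0$. Stationarity gives $P'L_j\rho=0$ for all $j$. Since $L_jP'=0$ and $H_{\rm eff}$ commutes with $Q'$, it follows that
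\[
\Li(Q'\rho Q')=Q'\Li(\rho)Q'=0,
\]
contrary to the hypothesis. Hence $e^{t_0\Li^\dag}(Q')\leq Q'/2$ for some $t_0$, and iteration gives exponential decay.
\qed

\end{document}
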